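\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}

\renewenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\par\medskip}
\newenvironment{proofof}[1]{\smallskip\noindent{\bf Proof of #1:}}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\newcommand{\optcr}{\mathrm{OPT}_{\mathrm{frac}}}
\newcommand{\HSCA}{\textsc{HSCA}}
\newcommand{\monHSCA}{\textsc{Monotone-HSCA}}
\newcommand{\Rel}{\textsc{HSCA-Rel}}
\newcommand{\Alg}{\textsc{Corridor-Rounding}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator*{\Ex}{\mathbb{E}}

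\begin{document}
\title{Hierarchical Submodular Cost Allocation\\ and its Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hierarchical Submodular-Cost Allocation problem (\HSCA).
Each of $n$ elements must be assigned to one of the $k$ leaves of a
rooted tree, and each node of the tree charges a monotone submodular
function of the set of elements assigned below it. When the tree is a
star this is monotone submodular cost allocation, and when the nodes
have fixed charges it is the group Steiner problem on trees. Both
problems have polylogarithmic approximations. We show that their common
generalization does not, and we determine its approximability up to
polylogarithmic factors: the threshold is
$\Gamma(k)=2^{\sqrt{2\log_2 k}}$.

We round the Lov\'asz-extension relaxation within a factor of
$O(\Gamma(k)\log^3k\log n)$, even when the objective also has a
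symmetric submodular cut term. Conversely, for $n$ polynomial in $k$, a
ratio of $o(\Gamma(k)/\log^{3/2}k)$ requires $2^{k^{1-o(1)}}$ value
queries, and if the functions are given as circuits it cannot be
achieved in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. For
explicitly listed service installation costs we prove a hardness of
$2^{\Omega(\sqrt{\log k})}$, assuming that NP has no quasi-polynomial
time algorithms.
\end{abstract}

\section{Introduction}
This paper is about an allocation problem in which costs are incurred at
every level of a hierarchy.

\head{Hierarchical Submodular-Cost Allocation} (\HSCA). The input has a
ground set $V$ of $n\ge2$ elements and a rooted tree whose leaves are
$k\ge2$ \emph{labels}. We identify a node with the set
$C\subseteq[k]=\{1,\ldots,k\}$ of labels below it, and we write $\cL$
for the family of these sets. Each $C\in\cL$ has a monotone submodular
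function $g_C$ on $V$. There is also one submodular function $h$ that is
symmetric, meaning that $h(A)=h(V-A)$ for all $A$. An \emph{allocation}
is a partition $A_1,\ldots,A_k$ of $V$, with empty parts allowed.
Writing $A_C=\bigcup_{i\in C}A_i$, we seek an allocation that minimizes
\[
\sum_{C\in\cL}g_C(A_C)+\sum_{i=1}^k h(A_i).
\]
We call the case $h=0$ \monHSCA. All functions are non-negative and
vanish on the empty set, so they are sub-additive. They are given by
value oracles unless we say otherwise. We write $\log$ for $\log_2$.

Chekuri and Ene \cite{CE11} studied the flat problem, Minimum
Submodular-Cost Allocation (\textsc{MSCA}), whose objective is
$\sum_if_i(A_i)$. They proposed to examine which special cases can be
approximated well through the Lov\'asz extension. Some restriction is
needed, since arbitrary non-negative submodular $f_i$ allow no finite
ratio \cite{EV14}. Monotone costs, with or without a common symmetric
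term, allow a ratio of $O(\log n)$ \cite{ST10,CE11}. We ask what remains
of this guarantee when groups of labels also share costs.

\head{A convex program for \HSCA:} The Lov\'asz extension of a set
function $f$ is
\[
\hat f(\bx)=\int_0^1 f(\{v\mid x_v\ge\theta\})\,d\theta,
\qquad \bx\in[0,1]^V.
\]
If $f$ is submodular and $f(\emptyset)=0$, then $\hat f$ is convex and
positively homogeneous, and hence sub-additive \cite{Lovasz83}. Let
$x(v,i)$ be the extent to which $v$ receives label $i$, and let
$x(v,C)=\sum_{i\in C}x(v,i)$. We write $\bx_i$ and $\bx_C$ for the
corresponding vectors in $[0,1]^V$. The relaxation of \cite{CE11}
extends to hierarchies as follows.

\begin{center}
\fbox{\begin{minipage}{0.6\linewidth}
\centerline{\textbf{\Rel}}
\vspace{-0.2in}
\begin{align*}
\min\quad & \sum_{C\in\cL}\hat g_C(\bx_C)+\sum_{i=1}^k\hat h(\bx_i)\\
& \sum_{i=1}^k x(v,i)=1 && \forall v\\
& x(v,i)\ge0 && \forall v,i
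\end{align*}
\end{minipage}}
\end{center}

\noindent
The ellipsoid method solves this program in polynomial time
\cite{GLS88,CE11}. We denote its optimum by $\optcr$.

\subsection{Problems related to \HSCA}
\textbf{Monotone \textsc{MSCA} and Submodular Cost Labeling:} On a star,
\monHSCA\ is facility location with submodular opening costs. Svitkina
and Tardos \cite{ST10} gave a $(1+\ln n)$-approximation for it. With the
term $h$ we obtain the symmetric case of Submodular Cost Labeling
\cite{CE11}, which includes uniform metric labeling with label costs.
Fixed charges on nested subsets of labels are used in computer vision
\cite{DOIB12,DGVB12}.

\head{Group Steiner Tree on Trees:} Here we want the cheapest rooted
subtree that contains a leaf from each of $n$ given groups. To obtain an
instance of \monHSCA, take one element per group. A node pays for its
parent edge as soon as $A_C\ne\emptyset$, and an element has a
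prohibitive cost at the leaves outside its group. Garg, Konjevod and
Ravi \cite{GKR00} gave an $O(\log k\log n)$-approximation, and Halperin
and Krauthgamer \cite{HK03} showed that this is nearly optimal.

\head{Service Installation Costs:} Suppose that each node offers a list
of services with prices, and that each element needs one specified
service at each node. A node pays once for every service that is needed
by an element assigned below it. Shmoys, Swamy and Levi \cite{SSL04}
introduced such costs for a single level of facilities. As an example
with several levels, think of jobs that are placed on machines, where
each machine, rack and site must hold a resource for every job that it
hosts, and jobs that need the same resource share it. These are explicit
instances of \monHSCA.

\head{Time Windows:} Let the labels be time slots, and let each window
$I$ in a given family charge a monotone submodular function of the
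elements scheduled in $I$. The windows may overlap arbitrarily. This
contains \monHSCA, since the nodes of a tree are intervals in a
depth-first order of its leaves. Our algorithm handles this version, so
its threshold is the same.

\head{Submodular Location and Routing:} We are given an undirected graph
with $k$ vertices, edge lengths $\ell_e$ and a root. Each element
chooses a vertex and a path from that vertex to the root. The cost is
$\sum_ig_i(A_i)+\sum_e\ell_e\,g(A_e)$, where $A_e$ is the set of
elements routed over $e$, and the functions $g_i$ and $g$ are monotone
submodular. This contains the group Steiner problem in general graphs.

\subsection{Overview of Results and Techniques}
In view of the first two special cases, one might expect a
polylogarithmic approximation for \HSCA. The correct order is instead
\[
\Gamma(k)=2^{\sqrt{2\log k}},
\]
which grows faster than every power of $\log k$ and more slowly than
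every power of $k$. Our results are the following.
\begin{itemize}
\item There is an $O(\Gamma(k)\log^3k\log n)$-approximation for \HSCA\
 via \Rel\ (Theorem~\ref{thm:alg}). With one more factor of $\log k$ it
 applies to submodular location and routing
 (Corollary~\ref{cor:network}).
\item The integrality gap of \Rel\ is $\Omega(\Gamma(k)/\log^{3/2}k)$,
 even for \monHSCA\ with $n\le3k$ (Theorem~\ref{thm:gap}).
\item For $n=k^{O(1)}$, the same lower bound holds for every algorithm
 that makes polynomially many value queries (Theorem~\ref{thm:oracle}).
 It also holds for polynomial time algorithms when the functions are
 given as circuits, unless $\mathrm{NP}=\mathrm{RP}$
 (Theorem~\ref{thm:circuit}).
\item With service installation costs the problem is hard to approximate
 within $2^{\Omega(\sqrt{\log k})}$, unless NP has quasi-polynomial time
 algorithms (Theorem~\ref{thm:service}).
\end{itemize}
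Thus for general submodular costs the bounds agree up to polylogarithmic
factors, including the constant $\sqrt2$ in the exponent. For service
installation costs we do not determine that constant.

\head{Rounding the convex relaxation:} For each element $v$, the values
$x(v,C)$ form a unit flow from the root to the leaves. The objective
function lets a node pay, with probability about $\theta$, for all
elements that send at least $\theta$ units through it. An element needs
an entire path of nodes that accept it, so these choices must be
correlated. The correlation that is needed depends on the
\emph{profile} of the path, that is, on how the flow decays with the
depth. For a single profile the rounding of \cite{GKR00} works. The
difficulty is that different elements have different profiles.

We group the profiles into corridors. Treating all profiles in a
corridor of width $w$ alike loses a factor of $2^w$. Such a corridor can
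follow its profiles for about $w$ levels before it must split in two,
and after $j$ splits a node pays for $2^j$ corridors. To keep the
product of the two losses at about $2^R$, we give the $j$-th phase width
and length about $R-j$. The phases then span $R+(R-1)+\cdots+1$ levels,
which is $\log k$ when $R\approx\sqrt{2\log k}$. The symmetric term is
handled by extending the uncrossing step of \cite{CE11} from a family of
sets to a tree of sets.

\head{The lower bounds:} The gap example has the same shape. It is a
tree with degrees $2^D,2^{D-1},\ldots,2$, in which at every level an
element either insists on one child or accepts all of them. A
fractional solution lets elements with different histories share nodes.
We show that an integral solution cannot share much without paying
heavily at some intermediate level. We then hide a cheap allocation in
many copies of this example.

\head{Other Related Work:} We are not aware of earlier work on \HSCA\
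with general submodular costs. In the hierarchical facility costs of
\cite{ST10} the hierarchy is on the clients, and in the polymatroid
Steiner problem \cite{CZ05} the submodular function is in the covering
constraint. Ratios of the form $\exp(\log^{1/2+o(1)}n)$ have appeared
for tree embeddings \cite{AKPW95} and for non-uniform buy-at-bulk
\cite{CK05}. Both were later improved to polylogarithmic ones
\cite{Bartal96,CHKS10}, which our lower bounds exclude for \HSCA.

Several of our tools are borrowed. Corridors of constant width were used
by Kolmogorov and Tikhomirov \cite{KT59} to compute the metric entropy
of Lipschitz functions; our corridors shrink as they split. The second
moment analysis of percolation on a tree is due to Lyons
\cite{Lyons92}. Functions with a hidden cheap set appear in
\cite{GHIM09,SF11}, and passing from a gap to an oracle lower bound by
replication is the symmetry gap method \cite{Vondrak13,EVW13}.
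Elmachtoub, Natura and Neuwohner \cite{ENN26} recently gave a version of
that method with polynomially many copies and matroid rank functions,
for metric submodular facility location. Our replication step is of the
same kind. The passage from oracles to circuits by list decoding is due
to Dobzinski and Vondr\'ak \cite{DV12}. The hashing of labels in
Section~\ref{sec:service} is in the spirit of Feige's partition systems
\cite{Feige98}.

\section{An Algorithm for \HSCA}
\label{sec:alg}

In this section $\cL$ may be any family of intervals of $[k]$. We fix an
optimal solution $x$ to \Rel.

\head{Passing to a binary tree:} Let $H=\lceil\log k\rceil$. Add dummy
labels $i$ with $x(v,i)=0$ so that there are $2^H$ labels. Let $\cB$ be
the complete binary tree formed by the dyadic intervals of $[2^H]$; its
root has depth $0$ and its leaves have depth $H$. Each $I\in\cL$ is a
disjoint union of at most $2H$ members of $\cB$, which we call its
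pieces. For $C\in\cB$, let $g'_C$ be the sum of the functions $g_I$ over
all $I$ that have $C$ as a piece, and let $f_C=g'_C+h$.

\begin{prop}\label{prop:binary}
Every allocation satisfies
$\sum_{I\in\cL}g_I(A_I)\le\sum_{C\in\cB}g'_C(A_C)$. Moreover,
$\sum_{C\in\cB}\hat f_C(\bx_C)\le2H\cdot\optcr$.
\end{prop}
\begin{proof}
The first claim is the sub-additivity of $g_I$. If $C$ is a piece of
$I$, then $\hat g_I(\bx_C)\le\hat g_I(\bx_I)$ by monotonicity. Since
$\hat h$ is sub-additive, the sum of $\hat h(\bx_C)$ over the nodes of
any one depth is at most $\sum_i\hat h(\bx_i)$. There are $H+1\le2H$
depths, and the second claim follows.
\end{proof}

\head{Corridors and states:} Let $R$ be the least positive integer with
$R(R+1)/2\ge H$. Then $(R-1)^2\le R(R-1)\le2(H-1)<2\log k$, and
therefore $2^R\le2\Gamma(k)$. Divide the integers $1,\ldots,R(R+1)/2$
into consecutive \emph{phases} of lengths $R,R-1,\ldots,1$. Let
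$j(t)\in[R]$ be the index of the phase that contains $t$, and let
$j(0)=0$.

For $\beta\in\{0,1\}^R$ we define a non-decreasing function
$\tau_\beta$, the floor of the corridor $\beta$. Let $\tau_\beta(0)=0$.
If phase $j$ starts at $b+1$, let
\[
\tau_\beta(t)=\tau_\beta(b)+\beta_j\,(t-b+1)
\qquad\text{for all $t$ in phase $j$.}
\]
The values of $\tau_\beta$ up to $t$ depend only on the first $j(t)$
bits of $\beta$.

A \emph{state} of depth $t$ is a pair $a=(C,\beta)$, where $C\in\cB$ has
depth $t$ and $\beta\in\{0,1\}^{j(t)}$. For $t\ge1$, its parent consists
of the parent of $C$ and the first $j(t-1)$ bits of $\beta$. The states
form a rooted tree with $O(k\,\Gamma(k))$ nodes. We set
\[
y(a)=2^{-\tau_\beta(t)},
\qquad
\theta(a)=\frac{2^{j(t)}}{2^{R+3}H}\;y(a).
\]
The root has $y=1$, the value of $y$ does not increase from parent to
child, and $0<\theta(a)\le1$.

The algorithm builds a forest in which each node $a$ carries a set
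$S_a\subseteq V$. We say that such a forest \emph{captures} $v$ if it
has a root-to-leaf path all of whose sets contain $v$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\begin{tabbing}
\quad\=\qquad\=\qquad\=\kill
\underline{\textbf{\Alg}}\\
\> $\cF\leftarrow$ the empty forest\\
\> while some element is not captured by $\cF$\\
\>\> open the root state\\
\>\> going down, open each child $a'$ of an open state $a$\\
\>\>\> independently with probability $y(a')/y(a)$\\
\>\> pick $\xi\in(0,1]$ uniformly at random\\
\>\> $S_a\leftarrow\{v\mid x(v,C)\ge\xi\,\theta(a)\}$ for each open state $a=(C,\beta)$\\
\>\> add to $\cF$ a new tree: the open states of depth $H$ and their ancestors\\
\> apply Lemma~\ref{lem:tree-uncross} to $\cF$ to get a set $B_z$ for each leaf $z$ of $\cF$\\
\> $A_i\leftarrow$ the union of the sets $B_z$ over all leaves $z=(\{i\},\beta)$\\
\> return $(A_1,\ldots,A_k)$
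\end{tabbing}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:alg}
\Alg\ runs in expected polynomial time and returns an allocation of
expected cost $O(\Gamma(k)\log^3k\log n)\cdot\optcr$.
\end{theorem}

\noindent
We first show that one iteration of the loop captures a given element
with probability $\Omega(1/H)$. The next lemma says that every profile
with slopes between $0$ and $1$ stays inside some corridor.

\begin{lemma}\label{lem:corridor}
Let $\phi:\{0,\ldots,H\}\to\mathbb{R}$ satisfy $\phi(0)=0$ and
$0\le\phi(t+1)-\phi(t)\le1$ for $0\le t<H$. Then there is a
$\beta\in\{0,1\}^R$ such that
\[
0\le\phi(t)-\tau_\beta(t)\le R+2-j(t)\qquad\text{for all }t.
\]
\end{lemma}
\begin{proof}
Set $\phi(t)=\phi(H)$ for $t>H$. The inequalities hold at $t=0$, and we
choose the bits in order. Let phase $j$ be $\{b+1,\ldots,b+\delta\}$,
where $\delta=R-j+1$, and write $\tau=\tau_\beta$. By induction
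$0\le\phi(b)-\tau(b)\le\delta+2$. We need
$0\le\phi(t)-\tau(t)\le\delta+1$ throughout the phase.

If $\phi(b+\delta)\le\tau(b)+\delta+1$, take $\beta_j=0$. Then
$\tau(t)=\tau(b)$, and both inequalities follow from the monotonicity of
$\phi$. Otherwise take $\beta_j=1$, so that $\tau(t)=\tau(b)+t-b+1$.
Since the increments of $\phi$ are at most $1$,
\begin{align*}
\phi(t)&\ge\phi(b+\delta)-(b+\delta-t)>\tau(b)+t-b+1=\tau(t),\\
\phi(t)&\le\phi(b)+t-b\le\tau(b)+\delta+2+t-b=\tau(t)+\delta+1.
\end{align*}
\end{proof}

\noindent
We say that a state $z$ of depth $H$ \emph{fits} $v$ if every state
$a=(C,\beta)$ on the path from the root to $z$ satisfies
\[
\theta(a)\le x(v,C)\le y(a).
\]

\begin{lemma}\label{lem:fit}
For each $v\in V$ there is a set $J$ of labels with
$\sum_{i\in J}x(v,i)\ge1/2$ such that, for every $i\in J$, some state
$z_i=(\{i\},\beta)$ fits $v$.
\end{lemma}
\begin{proof}
Let $C\in\cB$ have depth $t$. A descendant $C'$ of depth $t'>t$ is
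\emph{thin for $C$} if
\[
x(v,C')<2^{-(t'-t)}\,\frac{x(v,C)}{2H}.
\]
The maximal nodes that are thin for $C$ are disjoint subsets of $C$, so
their factors $2^{-(t'-t)}=|C'|/|C|$ sum to at most $1$. Hence they
carry at most $x(v,C)/(2H)$ units of the flow of $v$. Summing over the
nodes $C$ of depths $0,\ldots,H-1$ gives $1/2$. Let $J$ be the set of
labels $i$ with $x(v,i)>0$ that lie in no thin node. Then
$\sum_{i\in J}x(v,i)\ge1/2$.

Fix $i\in J$, let $C_0,\ldots,C_H$ be the path to $i$, and let
$s(t)=\log(1/x(v,C_t))$. The function $s$ is non-decreasing and
$s(0)=0$. Since no node of the path is thin,
\begin{equation}\label{eq:lip}
s(t)-s(t')\le t-t'+\log(2H)\qquad\text{for all }t'\le t.
\end{equation}
Let $\phi(t)=\min_{0\le t'\le t}\,(s(t')+t-t')$. By (\ref{eq:lip}),
$s(t)-\log(2H)\le\phi(t)\le s(t)$. Also $\phi(0)=0$ and
$\phi(t+1)=\min\{\phi(t)+1,s(t+1)\}$, where $s(t+1)\ge\phi(t)$. So
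Lemma~\ref{lem:corridor} applies to $\phi$, and it gives a $\beta$ with
\[
\tau_\beta(t)\le s(t)\le\tau_\beta(t)+R+2-j(t)+\log(2H)
\qquad\text{for all }t.
\]
These inequalities say exactly that the state
$(\{i\},\beta_1\cdots\beta_{j(H)})$ fits $v$.
\end{proof}

\begin{lemma}\label{lem:capture}
The tree built in one iteration captures a given element $v$ with
probability at least $1/(2H+2)$.
\end{lemma}
\begin{proof}
Take $J$ and the states $z_i$ from Lemma~\ref{lem:fit}. Since $\xi\le1$,
the element $v$ is captured whenever some $z_i$ is open. Let
\[
Z=\sum_{i\in J}\frac{x(v,i)}{y(z_i)}\cdot\mathbf{1}[z_i\text{ is open}].
\]
A state $a$ is open with probability $y(a)$, so
$\Ex[Z]=\sum_{i\in J}x(v,i)\ge1/2$. If $a$ is the lowest common ancestor
of $z_i$ and $z_{i'}$, then both are open with probability
$y(z_i)y(z_{i'})/y(a)$; this includes the case $i=i'$.

For a state $a=(C,\beta)$, let $w(a)$ be the sum of $x(v,i)$ over the
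labels $i\in J$ for which $z_i$ is in the subtree of $a$. If $w(a)>0$,
then $a$ lies on the path to a state that fits $v$, and so
$w(a)\le x(v,C)\le y(a)$. Therefore
\[
\Ex[Z^2]\le\sum_a\frac{w(a)^2}{y(a)}\le\sum_aw(a)=(H+1)\Ex[Z].
\]
By the Cauchy--Schwarz inequality,
$\Pr[Z>0]\ge\Ex[Z]^2/\Ex[Z^2]\ge1/(2H+2)$.
\end{proof}

\noindent
We define the \emph{charge} of an iteration as the sum of $f_C(S_a)$
over its open states $a=(C,\beta)$.

\begin{lemma}\label{lem:charge}
The expected charge of one iteration is at most
$2^{R+4}H^2\cdot\optcr$.
\end{lemma}
\begin{proof}
Let $a=(C,\beta)$ have depth $t$. The threshold $\xi\theta(a)$ is
uniform in $(0,\theta(a)]$ and $f_C$ is non-negative. Hence, given that
$a$ is open, the expectation of $f_C(S_a)$ is at most
$\hat f_C(\bx_C)/\theta(a)$. So $a$ contributes at most
\[
\frac{y(a)}{\theta(a)}\,\hat f_C(\bx_C)=2^{R+3-j(t)}H\,\hat f_C(\bx_C).
\]
The node $C$ occurs in $2^{j(t)}$ states, which together contribute at
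most $2^{R+3}H\hat f_C(\bx_C)$. Now sum over $C$ and use
Proposition~\ref{prop:binary}.
\end{proof}

\noindent
It remains to turn the forest into an allocation. If $h=0$, each element
can follow any path that captures it. In general we use the following
known lemma.

\begin{lemma}[{\cite[Lemma 3.1]{CE11}; see also \cite{ST04}}]\label{lem:uncross}
Let $h$ be symmetric and submodular, and let $B_1,\ldots,B_r\subseteq V$.
In polynomial time one can find pairwise disjoint sets
$B'_p\subseteq B_p$ such that $\bigcup_pB'_p=\bigcup_pB_p$ and
$\sum_ph(B'_p)\le\sum_ph(B_p)$.
\end{lemma}

\noindent
We extend it to trees. The point is that each set $S_a$ is paid for
once, however many leaves lie below $a$.

\begin{lemma}\label{lem:tree-uncross}
Let $\cF$ be a rooted forest with a set $S_a\subseteq V$ at each node
$a$. In polynomial time one can partition the captured elements into
sets $B_z$, one for each leaf $z$, such that (i) $B_z\subseteq S_a$ for
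every $a$ on the path from the root to $z$, and (ii)
$\sum_zh(B_z)\le\sum_ah(S_a)$.
\end{lemma}
\begin{proof}
Since $h(V)=0$, we may add a common root with the set $V$ and assume
that $\cF$ is a tree. We use induction on its height. If the root $a$ is
a leaf, take $B_a=S_a$.

Otherwise, apply the induction to the subtree of each child of $a$, and
apply Lemma~\ref{lem:uncross} to all the resulting sets together. This
gives disjoint sets $B_1,\ldots,B_r$, one for each leaf. Their union is
the set of elements captured by the subtree of some child, and
$\sum_ph(B_p)\le\sum_{a'\ne a}h(S_{a'})$. We return the sets
$B_p\cap S_a$. They partition the captured elements and satisfy (i).

Let $U_p=S_a\cup B_1\cup\cdots\cup B_p$. By disjointness
$B_p\cap U_{p-1}=B_p\cap S_a$, so submodularity gives
\[
h(B_p\cap S_a)\le h(B_p)+h(U_{p-1})-h(U_p).
\]
Summing over $p$ and using $h(U_r)\ge0$, we get
$\sum_ph(B_p\cap S_a)\le\sum_ph(B_p)+h(S_a)$. This proves (ii).
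\end{proof}

\begin{proofof}{Theorem~\ref{thm:alg}}
When the loop ends every element is captured, so the sets $B_z$
partition $V$. A dummy label receives nothing, because all thresholds
are positive.

Let $C\in\cB$. By Lemma~\ref{lem:tree-uncross}(i), the set $A_C$ is
covered by the sets $S_a$ at the nodes $a=(C,\beta)$ of $\cF$. As $g'_C$
is monotone and sub-additive, $g'_C(A_C)$ is at most the sum of
$g'_C(S_a)$ over these nodes. By sub-additivity and
Lemma~\ref{lem:tree-uncross}(ii), we also have
$\sum_ih(A_i)\le\sum_zh(B_z)\le\sum_ah(S_a)$. With
Proposition~\ref{prop:binary}, it follows that the cost of the
allocation is at most the total charge of all iterations.

By Lemma~\ref{lem:capture}, there are more than $r$ iterations with
probability at most $ne^{-r/(2H+2)}$. So the expected number of
iterations is $O(H\log n)$. Whether an iteration takes place depends
only on the earlier ones. By Lemma~\ref{lem:charge}, the expected total
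charge is therefore $O(2^RH^3\log n)\cdot\optcr$, and
$2^R\le2\Gamma(k)$.
\end{proofof}

\noindent
A tree embedding now gives a result for general graphs; the proof is in
Appendix~\ref{app:alg}.

\begin{corollary}\label{cor:network}
Submodular location and routing has a randomized
$O(\Gamma(k)\log^4k\log n)$-approximation.
\end{corollary}

\section{Lower Bounds for Monotone \HSCA}
\label{sec:lower}

From now on $h=0$. All of our lower bounds use the following structure.

\head{Patterns:} Fix integers $K_1,\ldots,K_D\ge2$. The \emph{pattern
tree} has as its nodes of depth $j$ the words in
$[K_1]\times\cdots\times[K_j]$; there are $k_j=K_1\cdots K_j$ of them.
The parent of a word is obtained by deleting its last letter.

A \emph{pattern} of length $j$ is a word $u$ with
$u_i\in[K_i]\cup\{*\}$ for $1\le i\le j$. A node $c$ of depth $j$
\emph{matches} $u$ if $c_i=u_i$ whenever $u_i\ne*$. The number of
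matching nodes is $N(u)=\prod_{i:u_i=*}K_i$. We give $u$ the weight
\[
\mu(u)=\frac{N(u)}{2^jk_j}.
\]
This is the probability of $u$ when each letter is independently $*$
with probability $1/2$ and uniform otherwise.

Let $V_0$ be the set of patterns of length $D$, and let $v^j$ be the
prefix of length $j$ of $v\in V_0$. For a leaf $\omega$, let $v[\omega]$
be the leaf obtained by replacing each star of $v$ with the
corresponding letter of $\omega$. If $\omega$ is uniformly random, the
ancestor of $v[\omega]$ at depth $j$ is uniform among the $N(v^j)$ nodes
that match $v^j$. (A node counts as its own ancestor.)

Suppose that each $v\in V_0$ has a non-empty \emph{list} $\Lambda(v)$ of
matching leaves. For a pattern $u$ of length $j$, let $\Lambda(u)$ be
the set of depth-$j$ ancestors of the leaves in
$\bigcup_{v:v^j=u}\Lambda(v)$. The next lemma shows that short lists
must be mostly disjoint.

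\begin{lemma}\label{lem:disjoint}
For $1\le j\le D$ there is a set $G_j$ of patterns of length $j$ whose
lists are pairwise disjoint, such that
\[
\mu(G_D)\ge1-\sum_{j=1}^D\frac1{K_j}\sum_{u\in G_j}\mu(u)\,|\Lambda(u)|.
\]
\end{lemma}
\begin{proof}
Let $G_0$ consist of the empty pattern. For each $u\in G_{j-1}$, we put
into $G_j$ the pattern $u*$, and also each pattern $ua$ with $a\in[K_j]$
for which no node of $\Lambda(u*)$ ends with the letter $a$.

The list of an extension of $u$ consists of children of nodes in
$\Lambda(u)$. So, by induction, extensions of different members of
$G_{j-1}$ have disjoint lists. Every node of $\Lambda(ua)$ ends with
$a$, so the chosen extensions of a single $u$ have disjoint lists as
well.

The weights of all extensions of $u$ sum to $\mu(u)$. We omitted at most
$|\Lambda(u*)|$ of them, each of weight $\mu(u*)/K_j$. Hence
\[
\mu(G_j)\ge\mu(G_{j-1})-\frac1{K_j}\sum_{u\in G_{j-1}}\mu(u*)\,|\Lambda(u*)|.
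\]
Each pattern $u*$ in this sum belongs to $G_j$, and the lemma follows.
\end{proof}

\subsection{Integrality Gap Example}
For the rest of this section let $D$ be large and
\[
K_j=2^{D+1-j},\qquad k=k_D=2^{D(D+1)/2},\qquad Y=D(\log k+1).
\]
We call these values of $k$ \emph{triangular}. Note that
$|V_0|=k\prod_j(1+1/K_j)\le3k$. Since $D\ge\sqrt{2\log k}-1/2$, we have
\begin{equation}\label{eq:ratio}
2^D/Y=\Omega\bigl(\Gamma(k)/\log^{3/2}k\bigr).
\end{equation}
Between consecutive triangular values, $k$ grows by a factor of
$k^{o(1)}$ and $\Gamma(k)$ by a bounded factor. So the ratios below
extend to all large $k$ if we add labels of prohibitive cost.

\begin{theorem}\label{thm:gap}
The integrality gap of \Rel\ is $\Omega(\Gamma(k)/\log^{3/2}k)$, even
for \monHSCA\ with $n\le3k$.
\end{theorem}

\noindent
A \emph{service} is a pair $(c,s)$, where $c$ is a node of depth $j\ge1$
and $s\in\{1,2,4,\ldots,k\}$. Its \emph{price} is $p(c,s)=s/k_j$. There
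are fewer than $k^2$ services, and
\begin{equation}\label{eq:Y}
\sum_{(c,s)}\frac{p(c,s)}{s}=Y.
\end{equation}
Let $V_{c,s}$ be the set of $v\in V_0$ such that $c$ matches $v^j$ and
$N(v^j)=s$. An element \emph{uses} the service $(c,s)$ if it belongs to
$V_{c,s}$ and is assigned to a leaf below $c$.

\begin{lemma}\label{lem:price}
If each $v\in V_0$ is assigned to a matching leaf, the services that are
used have total price at least $2^{D-1}$.
\end{lemma}
\begin{proof}
Let $\Pi_j$ be the total price of the services used at depth $j$, and
let $\Pi=\sum_j\Pi_j$. Apply Lemma~\ref{lem:disjoint}, with $\Lambda(v)$
consisting of the leaf assigned to $v$. For a pattern $u$ of length $j$
and a node $c\in\Lambda(u)$, the service $(c,N(u))$ is used, and its
price is $2^j\mu(u)$. Since the lists in $G_j$ are disjoint,
\[
\Pi_j\ge2^j\sum_{u\in G_j}\mu(u)\,|\Lambda(u)|.
\]
We chose the degrees so that $2^jK_j=2^{D+1}$ for all $j$. Hence
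$\mu(G_D)\ge1-\Pi/2^{D+1}$, and
\[
\Pi\ge\Pi_D\ge2^D\mu(G_D)\ge2^D-\Pi/2.
\]
Thus $\Pi\ge\frac23\cdot2^D$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:gap}}
Take the pattern tree and the ground set $V_0$. Let $g_c(A)$ be the
total price of the services $(c,s)$ with $A\cap V_{c,s}\ne\emptyset$. If
$c$ is a leaf, add a penalty of $2^D$ for each element of $A$ that $c$
does not match. By Lemma~\ref{lem:price}, every allocation costs at
least $2^{D-1}$.

Now spread each element uniformly over its matching leaves. Then
$x(v,c)=1/s$ for all $v\in V_{c,s}$, and no penalty is paid. By
(\ref{eq:Y}) this solution has value at most $Y$. The theorem follows
from (\ref{eq:ratio}).
\end{proofof}

\subsection{Hardness for Value Oracles and Circuits}
We now show that no other method does substantially better than \Rel.

\begin{theorem}\label{thm:oracle}
There is a constant $\gamma>0$ such that the following holds for
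triangular $k$. For every randomized algorithm that makes at most
$e^{k/10}$ value queries, there is an instance of \monHSCA\ with $k$
labels and $n\le3k^6$ on which, with probability $1-o(1)$, its output
costs more than $\gamma\,\Gamma(k)/\log^{3/2}k$ times the optimum.
\end{theorem}

\begin{theorem}\label{thm:circuit}
There is a constant $\gamma>0$ such that, unless
$\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm
achieves the ratio $\gamma\,\Gamma(k)/\log^{3/2}k$ on instances of
\monHSCA\ with $n=k^{O(1)}$ whose functions are given as Boolean
circuits.
\end{theorem}

\noindent
Both proofs use the same instances. Let $T\ge k^5$ be a power of two and
let $m=T/k^2$. The ground set is $V=V_0\times[T]$, and we call
$V_0\times\{t\}$ the $t$-th \emph{copy}. Let
$W_{c,s}=V_{c,s}\times[T]$. In the \emph{reference instance},
\[
g_c(A)=\sum_s\frac{p(c,s)}{m}\;r_{c,s}(A\cap W_{c,s}),
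\qquad\text{where}\quad r_{c,s}(B)=\min\{m,|B|\}.
\]
As before, a leaf also charges $2^D$ for each element that it does not
match.

A \emph{planted instance} is specified by leaves
$\omega_1,\ldots,\omega_T$. Let $P_{c,s}$ be the set of
$(v,t)\in W_{c,s}$ such that $c$ is an ancestor of $v[\omega_t]$. We
replace $r_{c,s}$ by
\[
r'_{c,s}(B)=\min\bigl\{m,\;|B-P_{c,s}|+\min\{|B\cap P_{c,s}|,\,2m/s\}\bigr\}.
\]
This is the rank function of a truncated partition matroid, so the costs
are again monotone and submodular.

\begin{lemma}\label{lem:two}
Every planted instance has an allocation of cost at most $2Y$. In the
reference instance, every allocation costs at least $2^{D-1}$.
\end{lemma}
\begin{proof}
In a planted instance, assign $(v,t)$ to $v[\omega_t]$. Then
$A_c\cap W_{c,s}=P_{c,s}$ and $r'_{c,s}(P_{c,s})\le2m/s$. By
(\ref{eq:Y}) the cost is at most $2Y$.

In the reference instance we may assume that no penalty is paid. Call a
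service \emph{full} if $|A_c\cap W_{c,s}|\ge m$; a full service
contributes its entire price. The other services are used by fewer than
$k^2m=T$ elements in total. Hence some copy uses only full services.
Apply Lemma~\ref{lem:price} to that copy.
\end{proof}

\noindent
Fix an order on $V$. The \emph{core} of a set $B\subseteq W_{c,s}$
consists of its first $\min\{m,|B|\}$ elements.

\begin{prop}\label{prop:core}
Let $B'$ be the core of $B\subseteq W_{c,s}$. If
$|B'\cap P_{c,s}|\le2m/s$, then $r'_{c,s}(B)=r_{c,s}(B)$.
\end{prop}
\begin{proof}
We have $r_{c,s}(B)\ge r'_{c,s}(B)\ge r'_{c,s}(B')=|B'|=r_{c,s}(B)$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:oracle}}
Let $T=k^5$, so that $m=k^3$, and choose the leaves $\omega_t$
independently and uniformly. Fix a service $(c,s)$ and a core $B'$. The
number $|B'\cap P_{c,s}|$ is a sum of independent contributions, one
from each copy. Each contribution lies in $[0,3k]$, and the sum has mean
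$|B'|/s\le m/s$. By the Chernoff bound,
\[
\Pr\bigl[|B'\cap P_{c,s}|>2m/s\bigr]
\le\exp\Bigl(-\frac{m/s}{3\cdot3k}\Bigr)\le e^{-k/9}.
\]

Fix the random bits of the algorithm and run it on the reference
instance. This fixes its queries and its output. To these queries add
the at most $2k$ queries that evaluate the output. Each query involves
at most $\log k+1$ services. By Proposition~\ref{prop:core} and the
union bound, the planted instance gives the same answer to all these
queries with probability $1-o(1)$. In that case the algorithm returns
the same allocation on the planted instance, at the same cost. By
Lemma~\ref{lem:two} this cost is at least $2^{D-1}$, while the optimum
is at most $2Y$. Averaging over the random bits, we can fix
$\omega_1,\ldots,\omega_T$ so that this happens with probability
$1-o(1)$. The theorem follows from (\ref{eq:ratio}).
\end{proofof}

\noindent
For Theorem~\ref{thm:circuit} we let $\omega_1,\ldots,\omega_T$ encode
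the satisfying assignment of a formula. The proof is in
Appendix~\ref{app:lower}.

\section{Service Installation Costs}
\label{sec:service}

A lower bound of the same type holds when the whole cost function is
listed in the input.

\begin{theorem}\label{thm:service}
There is a constant $\gamma>0$ such that, unless
$\mathrm{NP}\subseteq\mathrm{DTIME}(\ell^{O(\log\ell)})$ for inputs of
size $\ell$, no polynomial time algorithm achieves the ratio
$2^{\gamma\sqrt{\log k}}$ for \monHSCA\ with service installation costs.
This holds even if $\log n=O(\log^2k)$.
\end{theorem}

\noindent
On these instances Theorem~\ref{thm:alg} gives the ratio
$2^{O(\sqrt{\log k})}$. The reduction is deterministic; for randomized
algorithms, replace DTIME by BPTIME.

An instance of Label Cover is a biregular bipartite graph with sides $U$
and $Z$, together with alphabets $\Sigma,\Sigma'$ and a map
$\pi_{wz}:\Sigma\to\Sigma'$ for each edge $wz$, where $w\in U$ and
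$z\in Z$. A labeling $\lambda$ maps $U$ to $\Sigma$ and $Z$ to
$\Sigma'$. It satisfies the edge $wz$ if
$\pi_{wz}(\lambda(w))=\lambda(z)$. The value of the instance is the
largest fraction of edges that a labeling satisfies.

\begin{theorem}[\cite{ALMSS98,Raz98}; see \cite{Feige98} for regularity]\label{thm:lc}
Given a 3-CNF formula of size $\ell$ and $0<\eta\le1/2$, one can
construct in time $\ell^{O(\log(1/\eta))}$ a Label Cover instance with
$|\Sigma|,|\Sigma'|\le\eta^{-O(1)}$ whose value is $1$ if the formula is
satisfiable and at most $\eta$ otherwise.
\end{theorem}

\head{The reduction:} Let $d=\lceil\sqrt{\log\ell}\,\rceil$, $\rho=2^d$
and $D=2d+9$. Take the pattern tree with $K_1=\cdots=K_D=16\rho$. It has
$M=(16\rho)^D$ leaves, and $|V_0|\le3M$ because $D\le16\rho$. Apply
Theorem~\ref{thm:lc} with $\eta=M^{-20}$. Let $\cH$ be a family of maps
$\chi$ from $\Sigma'$ to the leaves of the pattern tree such that, for a
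random $\chi\in\cH$, the values $\chi(a)$ are uniform and pairwise
independent. Since $M$ is a power of two, affine maps over a field of
characteristic two give such a family of size $M^{O(1)}$.

Below each leaf $c$ of the pattern tree we attach a child $(c,\sigma)$
for each $\sigma\in\Sigma$. These children are the $k=M|\Sigma|$ labels.
There is an element $(z,\chi,v,w)$ for each $z\in Z$, $\chi\in\cH$,
$v\in V_0$ and neighbor $w$ of $z$. It needs the following services.
\begin{itemize}
\item At a node of depth $j\in[D]$ it needs the service $(z,\chi,v^j)$,
 whose price is $\mu(v^j)/(|Z||\cH|)$.
\item At a label $(c,\sigma)$ with $c=v[\chi(\pi_{wz}(\sigma))]$ it
 needs the service $w$, whose price is $1/(M|U|)$. We call these labels
 \emph{permitted} for the element.
\item At any other label it needs a service of price $2\rho$.
\end{itemize}
The root charges nothing.

\begin{lemma}\label{lem:complete}
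If the Label Cover instance has value $1$, some allocation costs at most
$D+1$.
\end{lemma}
\begin{proof}
Let $\lambda$ satisfy all edges. Assign $(z,\chi,v,w)$ to the label
$(v[\chi(\lambda(z))],\lambda(w))$, which is permitted. The ancestor of
this label at depth $j\le D$ is determined by $z$, $\chi$ and $v^j$. So
each service $(z,\chi,u)$ is paid for at one node, and each depth
$j\in[D]$ costs $1$. The service $w$ is paid for at no more than $M$
labels, so the labels cost at most $1$ in total.
\end{proof}

\begin{lemma}\label{lem:sound}
If the Label Cover instance has value at most $\eta$, every allocation
costs more than $\rho$.
\end{lemma}
\begin{proof}
Suppose that an allocation costs at most $\rho$. Then every element has
a permitted label. For a node $c$ of depth $D$, let $O_c(w)$ be the set
of $\sigma$ such that the service $w$ is paid for at $(c,\sigma)$. Let
$o_c(z)$ be the average of $|O_c(w)|$ over the neighbors $w$ of $z$.

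Choose $z\in Z$ and $\chi\in\cH$ uniformly and independently. Let
$X(v,c)$ be the fraction of the neighbors $w$ of $z$ for which
$(z,\chi,v,w)$ is assigned below $c$. Let
$\Lambda(v)=\{c\mid X(v,c)>0\}$. This is a non-empty list of nodes that
match $v$, and we extend the lists to shorter patterns as in
Section~\ref{sec:lower}. Define
\[
Q_1=\sum_{u}\mu(u)\,|\Lambda(u)|,\qquad
Q_2=\frac1M\sum_co_c(z),\qquad
Q_3=\sum_{v,c}\max\Bigl\{0,\;X(v,c)-\frac{o_c(z)}{N(v)}\Bigr\}.
\]
Here $u$ ranges over the patterns of lengths $1,\ldots,D$, and the last
sum is over the pairs in which $c$ matches $v\in V_0$. The expectation
of $Q_1$ is the cost paid at depths $1,\ldots,D$. By biregularity, the
expectation of $Q_2$ is the cost paid at the labels. Both are at most
$\rho$.

We claim that $\Ex[Q_3]\le1/(128\rho)$. Fix a matching pair $v,c$ and
let $L=M^6$. Call $w\in U$ \emph{long} if $|O_c(w)|>L$. The average of
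$|O_c(w)|$ over $U$ is at most $\rho M$, so the fraction of long
vertices is at most $\rho M/L\le M^{-4}$. For $a\in\Sigma'$, let
$q_z(a)$ be the fraction of the neighbors $w$ of $z$ that are not long
and satisfy $a\in\pi_{wz}(O_c(w))$. By the definition of permitted
labels, $X(v,c)$ is at most the fraction of long neighbors of $z$ plus
\[
X'=\sum_{a\in\Sigma'}q_z(a)\cdot\mathbf{1}\bigl[v[\chi(a)]=c\bigr].
\]
For fixed $z$, the mean of $X'$ is $\sum_aq_z(a)/N(v)\le o_c(z)/N(v)$.
By pairwise independence its variance is at most $\sum_aq_z(a)^2$.

To bound the variance, consider the following random labeling. Each $w$
takes a uniform element of $O_c(w)$. Independently, each $z$ picks a
uniform neighbor $w'$ and takes the image under $\pi_{w'z}$ of a uniform
element of $O_c(w')$. If a set is empty, the choice is arbitrary. Then
$z$ takes $a$ with probability at least $q_z(a)/L$. Independently, the
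label of a random neighbor of $z$ is mapped to $a$ with probability at
least $q_z(a)/L$. So the expected fraction of satisfied edges is at
least $\Ex_z[\sum_aq_z(a)^2]/L^2$, and hence
$\Ex_z[\sum_aq_z(a)^2]\le L^2\eta=M^{-8}$.

By the Cauchy--Schwarz inequality, $X'$ differs from its mean given $z$
by at most $M^{-4}$ in expectation. The pair $v,c$ therefore contributes
at most $2M^{-4}$ to $\Ex[Q_3]$. There are at most $3M^2$ pairs, so
$\Ex[Q_3]\le6M^{-2}\le1/(128\rho)$, as claimed.

By Markov's inequality we can now fix $z$ and $\chi$ so that
\[
Q_1\le4\rho,\qquad Q_2\le4\rho,\qquad Q_3\le\frac1{32\rho}.
\]
Lemma~\ref{lem:disjoint} gives a set $G_D\subseteq V_0$ with disjoint
lists and $\mu(G_D)\ge1-Q_1/(16\rho)\ge3/4$. The patterns $v\in V_0$
with $|\Lambda(v)|>16\rho$ have weight at most $Q_1/(16\rho)\le1/4$.
Removing them from $G_D$ leaves a set $G$ with $\mu(G)\ge1/2$.

For each $v\in G$, some node $c(v)\in\Lambda(v)$ has
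$X(v,c(v))\ge1/(16\rho)$. The bound on $Q_3$ then gives
\[
o_{c(v)}(z)\ge\frac{N(v)}{32\rho}=\frac{2^DM\mu(v)}{32\rho}.
\]
The nodes $c(v)$ are distinct because the lists are disjoint. Since
$2^D=512\rho^2$, we get $Q_2\ge2^D\mu(G)/(32\rho)\ge8\rho$. This is a
contradiction.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:service}}
We have $\log M=\Theta(d^2)=\Theta(\log\ell)$ and $M\le k\le M^{O(1)}$.
The reduction takes time $\ell^{O(\log\ell)}$, and so
$\log n=O(\log^2k)$. By Lemmas~\ref{lem:complete} and~\ref{lem:sound},
an algorithm with ratio $\rho/(D+1)$ decides whether the formula is
satisfiable. Finally,
$\rho/(D+1)=2^{\Omega(d)}=2^{\Omega(\sqrt{\log k})}$.
\end{proofof}

\noindent
The reduction loses a constant factor in the exponent, and this leaves
the following open.

\head{Question.} Is the threshold for service installation costs also
$\Gamma(k)^{1\pm o(1)}$ when $\log n$ is polylogarithmic in $k$?

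\appendix

\section{Omitted proofs from Section~\ref{sec:alg}}
\label{app:alg}

\begin{proofof}{Corollary~\ref{cor:network}}
We follow the argument of Awerbuch and Azar \cite{AA97} for buy-at-bulk.
By \cite{FRT04,Gupta01}, one can sample a weighted tree on the vertices
of the graph whose distances $d_T$ are at least the graph distances, and
at most $O(\log k)$ times as large in expectation. Root the tree at the
given root, and hang a new leaf with cost $g_i$ from each vertex $i$.
Each tree edge charges its length times $g$ at its lower end. This is an
instance of \monHSCA\ with $k$ labels; nodes with the same set of labels
are merged by adding their functions.

Take an optimal solution in the graph and keep its choice of vertices.
If an element crosses a tree edge $e'$, then its route in the graph has
an edge $e$ such that $e'$ lies on the tree path between the ends of
$e$. Since $g$ is monotone and sub-additive, the routing cost in the
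tree is at most $\sum_ed_T(e)\,g(A_e)$. In expectation this is
$O(\log k)$ times the routing cost in the graph.

Conversely, given an allocation on the tree, replace each tree edge by a
shortest path in the graph. By sub-additivity this does not increase the
cost, and by monotonicity neither does shortening the resulting walks to
paths. Now apply Theorem~\ref{thm:alg}.
\end{proofof}

\section{Omitted proofs from Section~\ref{sec:lower}}
\label{app:lower}

We use two known results. First, $\mathrm{NP}=\mathrm{RP}$ if a
randomized polynomial time algorithm decides satisfiability for formulas
that have at most one satisfying assignment \cite{VV86}. Second, let
$\mathbb{F}$ be a field of size $q$. Given $b$ distinct points of
$\mathbb{F}^2$, one can list all polynomials of degree at most $k$ whose
graphs contain more than $\sqrt{kb}$ of the points, in time polynomial
in $b$ and $q$ \cite{GS99}.

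\begin{proofof}{Theorem~\ref{thm:circuit}}
Let $\varphi$ be a formula with at most one satisfying assignment. Let
$k$ be the least triangular value that is at least the size of
$\varphi$; it is polynomial in that size, and we may assume that it is
large. Let $\mathbb{F}$ be the field of size $q=k^{20}$. Let $\psi$ map
$\mathbb{F}$ to the $k$ leaves so that all preimages have the same size.
We use $T=q^3$ copies, indexed by the triples
$(y,z,z')\in\mathbb{F}^3$.

If $\varphi$ is unsatisfiable, our instance is the reference instance.
Otherwise, let $Q$ be the polynomial of degree less than $k$ whose
coefficients are the bits of the satisfying assignment. Our instance is
then the planted instance with
\[
\omega_{(y,z,z')}=\psi\bigl(zQ(y)+z'\bigr).
\]
We show that its functions can be evaluated in deterministic polynomial
time from $\varphi$ alone.

It suffices to evaluate the term of one service $(c,s)$ on a set
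$B\subseteq W_{c,s}$. Let $B'$ be the core of $B$. Below we compute a
list of polynomials that contains $Q$ whenever $\varphi$ is satisfiable
and $|B'\cap P_{c,s}|>2m/s$. If a polynomial on the list encodes a
satisfying assignment, then we know the planted instance and can
evaluate it. If none does, we return $r_{c,s}(B)$, which is correct by
Proposition~\ref{prop:core}.

We work with vectors indexed by the triples $(z,z',\omega)$, where
$z,z'\in\mathbb{F}$ and $\omega$ is a leaf. For $y\in\mathbb{F}$, let
$\Phi_y(z,z',\omega)$ be the number of patterns $v$ such that
$(v,(y,z,z'))\in B'$ and $c$ is an ancestor of $v[\omega]$. Its entries
lie in $[0,3k]$, so $\|\Phi_y\|^2\le9k^3q^2$. For $a\in\mathbb{F}$, let
\[
e_a(z,z',\omega)=\mathbf{1}[\psi(za+z')=\omega]-1/k.
\]
We have
$\langle e_a,e_{a'}\rangle=\sum_{z,z'}\bigl(\mathbf{1}[\psi(za+z')=\psi(za'+z')]-1/k\bigr)$.
For $a\ne a'$, the pair $(za+z',za'+z')$ ranges over $\mathbb{F}^2$
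exactly once. So the vectors $e_a$ are pairwise orthogonal, and
$\|e_a\|^2\le q^2$. Bessel's inequality gives
\[
\sum_a\langle\Phi_y,e_a\rangle^2\le9k^3q^4.
\]
Call a point $(y,a)$ \emph{heavy} if
$\langle\Phi_y,e_a\rangle\ge q^2/(2k^3)$. There are at most $36k^9$
heavy points for each $y$, and hence $b\le36k^{29}$ in all. We can find
them in polynomial time.

Suppose that $\varphi$ is satisfiable and $|B'\cap P_{c,s}|>2m/s$. For
each $v\in V_{c,s}$, the node $c$ is an ancestor of $v[\omega]$ for
exactly a $1/s$ fraction of the leaves $\omega$. Therefore
\[
\sum_y\langle\Phi_y,e_{Q(y)}\rangle
=|B'\cap P_{c,s}|-\frac{|B'|}{s}>\frac ms\ge\frac{q^3}{k^3}.
\]
Each term is at most $3kq^2$, and the terms at points that are not heavy
sum to at most $q^3/(2k^3)$. So the graph of $Q$ contains more than
$q/(6k^4)=k^{16}/6$ heavy points. For $k\ge36$ we have
$k^{16}/6\ge6k^{15}\ge\sqrt{kb}$. Thus the algorithm of \cite{GS99},
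applied to the heavy points, produces the required list.

It follows that circuits for all the functions $g_c$ can be built from
$\varphi$ in polynomial time. By Lemma~\ref{lem:two}, the optimum is at
most $2Y$ if $\varphi$ is satisfiable, and every allocation costs at
least $2^{D-1}$ if it is not. We can evaluate the cost of any
allocation, so an algorithm with ratio less than $2^{D-2}/Y$ decides
which case holds. The theorem follows from (\ref{eq:ratio}) and
\cite{VV86}.
\end{proofof}

\end{document}
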